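# Optimal Conditioning Gauges for $n$-Cyclically Monotone Operators with Upper-Lipschitz Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much conditioning follows from the upper $\varphi$-Lipschitz property when a convex subdifferential is replaced by a maximal monotone, $n$-cyclically monotone operator. The proximal steps are assumed to be approximately solvable, which is automatic in reflexive spaces. We show that the operator is uniformly monotone with respect to its zero set, the gauge being the largest lower Riemann sum of $\varphi$ with $n-2$ nodes. We then construct examples proving that this gauge cannot be improved at any point, for every $n\ge2$, every continuous gauge $\varphi$, and every Banach space of dimension at least two. Under the same assumptions, we characterize up to approximation the radial components of such operators along a segment. For linear $\varphi$, the best constant is $(n-2)/(2n-2)$, even locally. The gauges of Cornejo, Jourani, and Zălinescu, with their parameter optimized pointwise, are the optimal ones for $n=3$.

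**Key Words.** Conditioning, upper-Lipschitz property, cyclic monotonicity, Riemann sums, proximal method.

## 1. Introduction

Consider the inclusion
$$0\in T(x),$$
where $T$ is maximal monotone and $S=T^{-1}(0)$ is nonempty. In a Hilbert space, one can approach $S$ by the proximal iteration
$$x_{k+1}=(I+\lambda_kT)^{-1}(x_k),\qquad \lambda_k>0, \tag{1}$$
or along a solution of
$$-dx/d\tau\in T(x). \tag{2}$$
Rockafellar (Ref. 1) and Luque (Ref. 2) estimated the speed of (1) when $T^{-1}$ is upper Lipschitz at $0$. Following Cornejo, Jourani, and Zălinescu (Ref. 3), we call $T^{-1}$ upper $\varphi$-Lipschitz at $0$ if
$$\|x^*\|\ge\varphi(d(x,S)),\qquad \forall (x,x^*)\in T. \tag{3}$$

Let $T=\partial f$, with $f$ proper, convex, and lower semicontinuous on a Banach space. Theorem 5.2 of Ref. 3 shows that (3) is equivalent, up to a change of gauge, to each of the inequalities
$$\langle x-\bar x,x^*\rangle\ge\psi(d(x,S)),\qquad \forall (x,x^*)\in T,\ \forall \bar x\in S, \tag{4}$$
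$$f(x)\ge\inf f+\psi(d(x,S)),\qquad\forall x. \tag{5}$$
The gauges derived there from $\varphi$ are
$$(1-\gamma)t\varphi(\gamma t)\quad\text{and}\quad(1-\gamma)\int_0^t\varphi(\gamma s)\,ds,\qquad 0<\gamma<1. \tag{6}$$
For $\varphi(t)=t$, the first gives at best $t^2/4$. Aragón Artacho and Geoffroy (Ref. 4) obtained the same constant in a local setting and suggested that it could be improved. Drusvyatskiy, Mordukhovich, and Nghia (Ref. 5) raised it to the sharp value $1/2$. For general gauges, the nonlinear error bounds of Corvellec and Motreanu (Ref. 6) give $\psi(t)=\int_0^t\varphi$.

These arguments all use the function $f$, although (3) and (4) involve only $T$. Monotonicity alone is not enough: a plane rotation through a right angle satisfies (3) with $\varphi(t)=t$, while the left side of (4) vanishes. Between monotone operators and subdifferentials lie the $n$-cyclically monotone operators, the subdifferentials corresponding to $n=\infty$ (Ref. 7).

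We find the exact form of the implication (3) $\Rightarrow$ (4) throughout this scale. Under the solvability condition (8) below, (4) holds with
$$\psi(t)=\sup\Big\{\sum_{i=1}^{n-2}(t_{i+1}-t_i)\varphi(t_i)\ \Big|\ 0\le t_1\le\dots\le t_{n-1}=t\Big\}. \tag{7}$$
Our main result is that (7) cannot be increased at any $t$, provided that $\varphi$ is a continuous gauge and the dimension is at least two. Thus each additional order of cyclic monotonicity contributes exactly one node to the Riemann sum. For $n=3$, the optimal gauge is the first expression in (6), maximized over $\gamma$. The second expression, with $\gamma$ optimized under the integral sign, is optimal for the analogue of (5) in which $f$ is replaced by a line integral of $T$. Both facts follow from a characterization of the behavior of $T$ along a segment (Theorem 5.1).

The proof of the estimate uses the Fitzpatrick functions of finite order of Bartz, Bauschke, Borwein, Reich, and Wang (Ref. 8). The idea of bounding such functions from below by resolvent steps is due to Carlier (Ref. 9), and to Bauschke, Singh, and Wang (Ref. 10) for higher orders.

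The examples are the harder part. Matrices, whose order of cyclic monotonicity was characterized by Asplund (Ref. 11), stay away from the optimal constant when $n\ge4$; see Remark 6.1. Nor can one simply take a maximal extension of a finite configuration, since a maximal $3$-cyclically monotone operator need not be maximal monotone (Ref. 8). We use instead an explicit nonlinear map of the plane, constructed in Section 4.

## 2. Background

Let $X$ be a real Banach space with dual $X^*$. Operators $T:X\rightrightarrows X^*$ are identified with their graphs, and $r_+=\max\{r,0\}$. A *continuous gauge* is a continuous nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$.

For an integer $n\ge2$, the operator $T$ is *$n$-cyclically monotone* if
$$\sum_{i=1}^n\langle x_{i+1}-x_i,x_i^*\rangle\le0$$
whenever $(x_i,x_i^*)\in T$ and $x_{n+1}=x_1$. Repetitions are allowed, so shorter cycles are included. For $n=\infty$, we require the inequality for cycles of every length.

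Let $\mathcal M_n(X)$ be the class of maximal monotone, $n$-cyclically monotone operators such that
$$\inf_{(z,z^*)\in T}\Big\{\tfrac12\|x-z\|^2+\tfrac12\|\lambda z^*\|^2-\langle x-z,\lambda z^*\rangle\Big\}=0,\qquad\forall x\in X,\ \forall\lambda>0. \tag{8}$$
This is a form of the quasidensity property of Simons (Ref. 12).

Let $J=\partial(\frac12\|\cdot\|^2)$. The infimum in (8) is zero whenever there are a bounded sequence $\{z_j\}$ and elements $z_j^*\in T(z_j)$ such that
$$d\big(0,\lambda z_j^*+J(z_j-x)\big)\to0. \tag{9}$$
In a reflexive space, (8) therefore holds for every maximal monotone operator, because $\lambda T+J(\cdot-x)$ is onto (Ref. 13). In any Banach space, it holds for the subdifferential of a proper lower-semicontinuous convex function $f$, by the Ekeland principle applied to $\lambda f+\frac12\|\cdot-x\|^2$.

**Lemma 2.1.** Let $A:X\to\mathbb R^2$ be linear, continuous, and onto. Let $B:\mathbb R^2\to\mathbb R^2$ be continuous and $n$-cyclically monotone, and let $\Psi:X\to\mathbb R$ be convex and continuous. Then $T=A^*BA+\partial\Psi$ belongs to $\mathcal M_n(X)$.

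**Proof.** Clearly, $T$ is $n$-cyclically monotone. It is norm-to-weak* upper semicontinuous on $X$, with nonempty convex weak*-compact values. A monotone operator with these properties is maximal monotone (Ref. 14).

Fix $x$ and $\lambda$, and put
$$G=\lambda\Psi+\tfrac12\|\cdot-x\|^2,\qquad G_A(\xi)=\inf\{G(z)\mid Az=\xi\}.$$
The function $G_A$ is finite and convex on $\mathbb R^2$, with superlinear growth. So $\lambda B+\partial G_A$ is maximal monotone and coercive, and it has a zero $\xi$.

It follows that $G+\lambda\langle A\,\cdot,B\xi\rangle$ has a minimizing sequence in $A^{-1}(\xi)$, which is necessarily bounded. The Ekeland principle gives a bounded sequence $\{z_j\}$ with $Az_j\to\xi$ and
$$d\big(0,\lambda\partial\Psi(z_j)+\lambda A^*B\xi+J(z_j-x)\big)\to0.$$
Since $BAz_j\to B\xi$, we obtain (9). □

For a nonnegative nondecreasing function $g$ on $[0,r]$ and integers $m,k\ge1$, define
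$$L_mg(r)=\sup\Big\{\sum_{i=1}^m(r_{i+1}-r_i)g(r_i)\ \Big|\ 0\le r_1\le\dots\le r_{m+1}=r\Big\},$$
$$U_kg(r)=\inf\Big\{\sum_{i=1}^k(r_i-r_{i-1})g(r_i)\ \Big|\ 0=r_0\le\dots\le r_k=r\Big\}.$$
Put $L_0g=0$ and $L_\infty g(r)=\int_0^rg$. As the number of nodes grows, $L_mg$ increases and $U_kg$ decreases to $L_\infty g$. The letters $m$ and $k$ always denote finite integers.

**Lemma 2.2.** Let $g:\mathbb R_+\to\mathbb R_+$ be nondecreasing.

(i) For $0\le q\le r$,
$$0\le L_mg(r)-L_mg(q)\le\int_q^rg\le U_kg(r)-U_kg(q).$$

(ii) One has
$$L_{m+1}g(r)=\sup_{q\ge0}\{L_mg(q)+(r-q)g(q)\}.$$
If $r>0$, it suffices to take $q<r$. In particular, each $L_mg$ is convex.

(iii) For nonnegative numbers $r_i$ in any order,
$$\sum_{i=1}^m(r_{i+1}-r_i)g(r_i)\le L_mg(r_{m+1}),$$
and, if $r_{k+1}=0$,
$$\sum_{i=1}^k(r_{i+1}-r_i)g(r_i)\le-U_kg(r_1).$$

**Proof.** (i) The first inequality is clear. For the other two, regard each sum as the integral of a step function lying below, respectively above, $g$, and replace each node $r_i$ by $\min\{r_i,q\}$.

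(ii)–(iii) For all $q,r\ge0$, we have
$$L_mg(q)+(r-q)g(q)\le L_{m+1}g(r),\qquad U_{k+1}g(r)\le U_kg(q)+(r-q)g(r).$$
These follow from the definitions if $q\le r$, and from (i) if $q>r$. Induction gives (iii). To obtain equality in (ii), take for $q$ the largest node smaller than $r$ in a given lower sum; if there is none, that sum is zero. □

## 3. Conditioning and Upper $\varphi$-Lipschitz Inverses: Lower Estimates

**Theorem 3.1.** Let $2\le n\le\infty$, and let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing. Suppose that $T\in\mathcal M_n(X)$ has a nonempty zero set $S$ and satisfies (3). If $k\ge1$, $m\ge0$, and $k+m\le n-1$, then
$$\sum_{i=1}^k\langle x_i-x_{i-1},x_i^*\rangle\ge L_m\varphi(d(x_k,S)) \tag{10}$$
for all $x_0\in S$ and $(x_1,x_1^*),\dots,(x_k,x_k^*)\in T$. In particular, (4) holds with $\psi=L_{n-2}\varphi$.

**Proof.** Put $F_0=0$ and
$$F_{m+1}(x)=\sup_{(z,z^*)\in T}\{F_m(z)+\langle x-z,z^*\rangle\}.$$
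For $m\ge1$, $F_m(x)$ is the Fitzpatrick function of order $m+1$ at $(x,0)$. Since $S\ne\emptyset$, all these functions are nonnegative. We prove by induction that
$$F_m(x)\ge L_m\varphi(d(x,S)),\qquad\forall x\in X. \tag{11}$$

Assume (11), fix $x$, and put $t=d(x,S)$. By Lemma 2.2(ii), it is enough to show that
$$F_{m+1}(x)\ge L_m\varphi(q)+(t-q)\varphi(q)$$
whenever $0\le q<t$ and $\varphi(q)>0$.

Take $\lambda=(t-q)/\varphi(q)$ and a minimizing sequence $(z_j,z_j^*)$ in (8). Put $r_j=\|x-z_j\|$. The expression in (8) is the sum of the two nonnegative terms
$$\tfrac12(r_j-\lambda\|z_j^*\|)^2,\qquad\lambda\big(r_j\|z_j^*\|-\langle x-z_j,z_j^*\rangle\big),$$
so both tend to zero. If $r_j<t-q$, then $d(z_j,S)>q$, and (3) gives $\lambda\|z_j^*\|\ge t-q$. Hence $\max\{r_j,\lambda\|z_j^*\|\}\ge t-q$ for every $j$, and therefore
$$\liminf r_j\ge t-q,\qquad\liminf\|z_j^*\|\ge\varphi(q).$$

Along a subsequence, $\min\{r_j,t\}$ tends to some $r\in[t-q,t]$. Using (11) at $z_j$, and then Lemma 2.2(i), we get
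$$F_{m+1}(x)\ge L_m\varphi(t-r)+r\varphi(q)\ge L_m\varphi(q)+(t-q)\varphi(q).$$
This completes the induction.

Now take any $(z_1,z_1^*),\dots,(z_m,z_m^*)\in T$, and put $z_{m+1}=x_k$. The cycle
$$(x_0,0),\ (z_1,z_1^*),\dots,(z_m,z_m^*),\ (x_k,x_k^*),\dots,(x_1,x_1^*)$$
has at most $n$ terms. Thus,
$$\sum_{i=1}^m\langle z_{i+1}-z_i,z_i^*\rangle\le\sum_{i=1}^k\langle x_i-x_{i-1},x_i^*\rangle.$$
The supremum of the left side is $F_m(x_k)$, which proves (10). For the last assertion, take $k=1$ and $m=n-2$, or let $m\to\infty$ if $n=\infty$. □

**Remark 3.1.** If $n\ge3$ and $\varphi$ vanishes only at $0$, then $L_{n-2}\varphi$ is convex and vanishes only at $0$. Conversely, (4) implies (3) with $\varphi(t)=\psi(t)/t$ for $t>0$. So the equivalence (iv) $\Leftrightarrow$ (v) in Ref. 3, Theorem 5.2, extends to $\mathcal M_3(X)$. If (3) is known only for $\|x^*\|\le r$, Theorem 3.1 applies with $\min\{\varphi,r\}$.

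## 4. An $n$-Cyclically Monotone Map of the Plane

We now join two nondecreasing functions $\rho$ and $a$ by a map of the plane. Its first component is close to $\rho$ wherever its second component is small, but close to $a$ along most of a horizontal segment. For a gradient, this would force $\int a$ to be essentially at least $\int\rho$. For an $n$-cyclically monotone map, a comparison of Riemann sums turns out to be enough.

Fix $2\le n\le\infty$ and positive numbers $\ell,b,M,\delta$, with $2\ell<b$. Let $\rho,a:\mathbb R\to[0,M]$ be continuous and nondecreasing, and assume the following:

- (H1) $\rho=0$ on $]-\infty,2\ell]$; $a(s)=0$ if and only if $s\le0$; and $\rho=a=M$ on $[b,\infty[$.
- (H2) $L_m\rho\le U_ka$ on $\mathbb R_+$ whenever $k\ge1$, $m\ge0$, and $k+m\le n-1$.

Define
$$c(s)=(\min\{s,b\}-\ell)_+,\qquad E(s)=\begin{cases}\int_0^{\min\{s,2\ell\}}(a-\rho),&n<\infty,\\[2pt]\int_0^s(a-\rho),&n=\infty.\end{cases}$$
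In both cases, $0\le E\le Mb$; for $n=\infty$, nonnegativity follows from (H2).

For $N>0$ and $0<h\le1$, let $u=u(s,y)$ be the maximizer over $[0,N]$ of
$$u\mapsto u\,(E(s)+h)-e^u(y+2h). \tag{12}$$
Explicitly, $u=N$ if $y+2h\le0$. Otherwise, $u$ is the point of $[0,N]$ nearest to $\log[(E(s)+h)/(y+2h)]$. Thus $u$ is continuous, and
$$\big[E(s)+h-e^u(y+2h)\big](u'-u)\le0,\qquad\forall u'\in[0,N]. \tag{13}$$
With $\theta=u/N$, define $B=(B_1,B_2)$ by
$$B_1(s,y)=\delta c(s)+(1-\theta)\rho(s)+\theta a(s),\qquad B_2(s,y)=(1-e^u)/N. \tag{14}$$
This map is continuous and bounded.

**Proposition 4.1.** Under (H1)–(H2), there is $N>0$ such that $B$ is $n$-cyclically monotone for every $h\in\,]0,1]$.

**Proof.** Consider a cycle $(s_i,y_i)$, with $n$ terms if $n<\infty$, and let $u_i,\theta_i$ be the corresponding values of $u,\theta$. We must show that $\delta Z+W+Y\le0$, where
$$Z=\sum_ic(s_i)(s_{i+1}-s_i),$$
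$$W=\sum_i\big[(1-\theta_i)\rho(s_i)+\theta_ia(s_i)\big](s_{i+1}-s_i),$$
$$Y=\frac1N\sum_i(1-e^{u_i})(y_{i+1}-y_i).$$

We may assume that all $s_i$ lie in $[0,b]$. Indeed, replacing $s$ by its nearest point in $[0,b]$ does not change $u$ or $B$. Since $B_1$ is nonnegative and vanishes for $s\le0$, replacing each $s_i$ by $(s_i)_+$ does not decrease the cyclic sum. Subtracting a constant from $B_1$ leaves that sum unchanged, and $B_1-M-\delta(b-\ell)$ is nonpositive and vanishes for $s\ge b$. So replacing each $s_i$ by $\min\{s_i,b\}$ does not decrease the sum either.

Put $c_i=c(s_i)$. Since $c_i(s_{i+1}-s_i)\le c_i(c_{i+1}-c_i)$, we have
$$Z\le-\tfrac12\sum_i(c_{i+1}-c_i)^2. \tag{15}$$
Put also $E_i=E(s_i)+h$ and $\tau_i=u_i-u_{i+1}$. Summing by parts and using (13) at $(s_{i+1},y_{i+1})$, with $u'=u_i$, we obtain
$$NY=\sum_i(y_{i+1}+2h)e^{u_{i+1}}(1-e^{\tau_i})\le\sum_iE_{i+1}(1-e^{\tau_i}). \tag{16}$$

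*Case 1: $n=\infty$, or $\max s_i\le2\ell$.* Here $E(s_i)=\int_0^{s_i}(a-\rho)$ for every $i$. The functions
$$G_i(s,y)=\int_0^s\big[(1-\theta_i)\rho+\theta_ia\big]+\theta_ih+\frac{1-e^{u_i}}{N}(y+2h)$$
are convex. Since $u_{i+1}$ maximizes (12), we have $G_i(s_{i+1},y_{i+1})\le G_{i+1}(s_{i+1},y_{i+1})$. The gradient inequality gives
$$W+Y\le\sum_i\big[G_i(s_{i+1},y_{i+1})-G_i(s_i,y_i)\big]\le0.$$
Together with (15), this settles the case.

From now on, $n<\infty$. Then $E$ is nondecreasing, $M$-Lipschitz, and positive on $]0,\infty[$.

*Case 2: $\min s_i\ge\ell$.* Put $\Delta=\max s_i-\min s_i$ and $\omega=\max u_i-\min u_i$. By (15) and the Cauchy–Schwarz inequality,
$$Z\le-\Delta^2/(2n).$$
If every $\theta_i$ in $W$ is replaced by $\min_j\theta_j$, we get the cyclic sum of a nondecreasing function, which is nonpositive. Hence,
$$W\le nM\omega\Delta/N.$$
Moreover, $\sum_i\tau_i=0$, and some $\tau_i$ is at least $\omega/n$. So (16) yields
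$$NY\le-\sum_iE_{i+1}(e^{\tau_i}-1-\tau_i)-\sum_i(E_{i+1}-E_1)\tau_i\le-\frac{E(\ell)\omega^2}{2n^2}+nM\omega\Delta.$$
Therefore,
$$\delta Z+W+Y\le-\frac{\delta\Delta^2}{2n}+\frac{2nM\omega\Delta}{N}-\frac{E(\ell)\omega^2}{2n^2N}.$$
This quadratic form in $(\Delta,\omega)$ is nonpositive if $N\ge4n^5M^2/(\delta E(\ell))$.

*Case 3: $\min s_i<\ell$ and $\max s_i>2\ell$.* Put
$$\kappa=\frac{\delta\ell^2}{2n},\qquad\beta=\min\Big\{\ell,\frac{\kappa}{2nM}\Big\},\qquad \mathcal I=\{i\mid s_{i+1}>\beta\}.$$
By (15), $\delta Z\le-\kappa$.

Given $\zeta\in[0,1]$, call $i$ *high* if $\theta_i>\zeta$, and *low* otherwise. Then $W=\int_0^1W_\zeta\,d\zeta$, where
$$W_\zeta=\sum_{i\text{ low}}\rho(s_i)(s_{i+1}-s_i)+\sum_{i\text{ high}}a(s_i)(s_{i+1}-s_i)\le nMb.$$
Call $\zeta$ *exceptional* if $\theta_{i+1}\le\zeta<\theta_i$ for some $i\in\mathcal I$. The exceptional values form a set of measure at most $N^{-1}\sum_{i\in\mathcal I}(\tau_i)_+$.

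We claim that $W_\zeta\le\kappa/2$ for every other $\zeta$. If all indices are of the same kind, then $W_\zeta\le0$. Otherwise, cut the cycle into blocks, each consisting of $m+1$ consecutive low indices followed by $k$ high ones. The numbers $m\ge0$ and $k\ge1$ depend on the block and satisfy $k+m\le n-1$.

The first index $j$ of a block is low and follows a high index. Since $\zeta$ is not exceptional, $s_j\le\beta$, and so $\rho(s_j)=0$. Let $r$ be the value of $s_i$ at the first high index of the block. By Lemma 2.2(iii), the remaining $m$ low indices contribute at most $L_m\rho(r)$.

The next block also starts at an abscissa not exceeding $\beta$. Replacing that abscissa by $0$ and using Lemma 2.2(iii) again, we see that the high indices contribute at most $-U_ka(r)+M\beta$. By (H2), the whole block contributes at most $M\beta$. Hence $W_\zeta\le nM\beta\le\kappa/2$, as claimed.

Combining these estimates with (16), we get
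$$\delta Z+W+Y\le-\frac\kappa2+\frac{n(Mb+1)}N+\frac1N\sum_{i\in\mathcal I}\big[nMb(\tau_i)_+-E(\beta)e^{\tau_i}\big].$$
Since $E(\beta)>0$, the function $\tau\mapsto nMb\,\tau_+-E(\beta)e^\tau$ is bounded above on $\mathbb R$. So the right side is negative once $N$ exceeds a number independent of the cycle and of $h$. □

## 5. Conditioning and Upper $\varphi$-Lipschitz Inverses: Optimality

In this section, $\dim X\ge2$, $2\le n\le\infty$, and $\varphi$ is a continuous gauge. Fix a unit vector $v\in X$.

**Definition 5.1.** Let $t>0$. A continuous nondecreasing function $\alpha:[0,t]\to\mathbb R_+$ is *$(n,\varphi)$-admissible* if
$$L_m\varphi\le U_k\alpha\ \text{ on }[0,t],\qquad\text{whenever }k\ge1,\ m\ge0,\ k+m\le n-1. \tag{17}$$

By Theorem 3.1, these inequalities restrict the radial component of $T$ along a segment. We shall prove that they are the only restrictions.

Choose $v^*\in X^*$ with $\|v^*\|=\langle v,v^*\rangle=1$, a unit vector $w\in\ker v^*$, and $w^*\in X^*$ with $\langle v,w^*\rangle=0$ and $\langle w,w^*\rangle=1$. Put
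$$Ax=(\langle x,v^*\rangle,\langle x,w^*\rangle).$$

**Lemma 5.1.** Let $\alpha$ be $(n,\varphi)$-admissible on $[0,t]$, and let $\epsilon>0$ and $0<\sigma<t$. There are a bounded continuous $n$-cyclically monotone map $\widehat B:\mathbb R^2\to\mathbb R^2$ and a Lipschitz convex function $P:X\to\mathbb R_+$, both vanishing near the origin, such that $R=A^*\widehat BA+\partial P$ satisfies
$$\|x^*\|\ge\varphi(\|x\|)+\epsilon,\qquad \sigma\le\|x\|\le2t,\quad x^*\in R(x), \tag{18}$$
$$\alpha(s)\le\langle v,x^*\rangle\le\alpha(s)+4\epsilon,\qquad\sigma\le s\le t,\quad x^*\in R(sv). \tag{19}$$
If $X$ is a Hilbert space, $P$ is of class $C^1$.

**Proof.** *Step 1: The planar data.* Put
$$\ell=\sigma/8,\quad b=4t,\quad M=\varphi(3t)+\alpha(t)+3\epsilon,\quad\delta=\epsilon/t,\quad\nu=\epsilon\ell/(2M).$$
Note that $\nu<\ell$. Choose a continuous nondecreasing function $\rho$ such that:

- $\rho=0$ on $]-\infty,2\ell]$, and $\rho=M$ on $[b,\infty[$;
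- $\rho\le\varphi+2\epsilon$ on $[0,3t]$, with equality on $[\sigma/2,3t]$.

Let $a$ equal $0$ on $]-\infty,0]$, $\alpha+3\epsilon$ on $[\nu,t]$, and $M$ on $[t+\nu,\infty[$, and interpolate affinely on the two remaining intervals. Then (H1) holds.

Let $k+m\le n-1$. For $0\le r\le t$, we have
$$U_ka(r)\ge U_k\alpha(r)+3\epsilon r-M\nu,\qquad L_m\rho(r)\le L_m\varphi(r)+2\epsilon r.$$
For $r>t$, we have $\int_t^r(a-\rho)\ge-M\nu$. Thus (17) and Lemma 2.2(i) give
$$U_ka(r)-L_m\rho(r)\ge2\epsilon\ell-2M\nu=\epsilon\ell,\qquad r\ge2\ell. \tag{20}$$
Since $L_m\rho=0$ on $[0,2\ell]$, (H2) holds. Also, $E$ has a positive minimum on $[\sigma,t]$; for $n=\infty$, this follows from (20).

Take $N$ from Proposition 4.1. Then take $h\in\,]0,1]$ so small that $E\ge2he^N$ on $[\sigma,t]$. It follows that
$$u(s,0)=N,\qquad\sigma\le s\le t. \tag{21}$$
Near the origin, $E(s)+h<y+2h$, so $u=0$ and $B=0$ there. Finally,
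$$yB_2(s,y)\ge-(Mb+1)/N,\qquad\forall(s,y)\in\mathbb R^2. \tag{22}$$
Indeed, the left side is nonnegative if $y\le0$ or $u=0$. In the remaining case, (13) gives $e^u(y+2h)\le E(s)+h$.

*Step 2: The operator.* Choose $\eta\in\,]0,\sigma/4[$ such that
$$\varphi(r-2\eta)\ge\varphi(r)-\epsilon/2,\qquad\sigma\le r\le2t.$$
Let $D=\mathbb R_+v$. For positive numbers $\Lambda$ and $K$, to be fixed in this order, put
$$\widehat B(s,y)=\big(B_1(s,Ky),\,KB_2(s,Ky)\big),$$
$$P(x)=\Lambda\int_0^{d(x,D)}\min\{1,(2q/\eta-1)_+\}\,dq.$$
The map $\widehat B$ is $n$-cyclically monotone, because its cyclic sums are cyclic sums of $B$. The function $P$ is convex and $\Lambda$-Lipschitz, it vanishes near $D$, and it is $C^1$ in a Hilbert space.

If $\sigma\le s\le t$ and $x^*\in R(sv)$, then (21) gives
$$\langle v,x^*\rangle=\delta c(s)+\alpha(s)+3\epsilon.$$
This proves (19).

*Step 3: Proof of (18).* Let $\sigma\le\|x\|\le2t$, and put $s=\langle x,v^*\rangle$ and $y=K\langle x,w^*\rangle$. Each $x^*\in R(x)$ has the form
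$$x^*=B_1(s,y)v^*+KB_2(s,y)w^*+p^*,\qquad p^*\in\partial P(x).$$
Let $s'v$ be a point of $D$ nearest to $x$, and put $d=\|x-s'v\|$. By the chain rule, $p^*=\Lambda'q^*$, where $q^*\in\partial d(\cdot,D)(x)$ and $0\le\Lambda'\le\Lambda$, with $\Lambda'=\Lambda$ if $d\ge\eta$.

We have $\|q^*\|\le1$ and $\langle x-z,q^*\rangle\ge d$ for all $z\in D$, hence equality at $z=s'v$. In particular, $\langle v,p^*\rangle=0$ if $s'>0$.

Suppose first that $d\ge\eta$. Evaluating $x^*$ at $(x-s'v)/d$ and using (22), we get
$$\|x^*\|\ge\Lambda-\sup B_1-(Mb+1)/(N\eta).$$
Fix $\Lambda$ so that the right side is at least $\varphi(2t)+\epsilon$. This choice does not involve $K$.

Suppose now that $d<\eta$. Then $s'>0$ and $\big|s-\|x\|\big|<2\eta$, so $\sigma/2\le s\le3t$. With $\theta=u(s,y)/N$, we have
$$\langle v,x^*\rangle=B_1(s,y)\ge\rho(s)-M\theta\ge\varphi(\|x\|)+3\epsilon/2-M\theta.$$
This gives (18) if $\theta\le\epsilon/(2M)$. Otherwise, since $|B_2|\ge\theta$,
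$$\|x^*\|\ge|\langle w,x^*\rangle|\ge K\epsilon/(2M)-\Lambda.$$
Fix $K$ so that the right side is at least $\varphi(2t)+\epsilon$. □

**Theorem 5.1.** Let $X$ be a Banach space with $\dim X\ge2$, $v\in X$ a unit vector, $2\le n\le\infty$, and $\varphi$ a continuous gauge. For $t>0$ and a continuous nondecreasing function $\alpha:[0,t]\to\mathbb R_+$, the following statements are equivalent:

(i) $\alpha$ is $(n,\varphi)$-admissible;

(ii) for every $\epsilon>0$ and $\sigma\in\,]0,t[$, there is $T\in\mathcal M_n(X)$, with domain $X$ and $T^{-1}(0)=\{0\}$, which satisfies (3) and
$$|\langle v,x^*\rangle-\alpha(s)|\le\epsilon,\qquad\sigma\le s\le t,\quad x^*\in T(sv).$$

If $X$ is a Hilbert space, $T$ in (ii) can be taken single valued and continuous.

**Proof.** (ii) $\Rightarrow$ (i). By monotonicity,
$$\langle v,x^*\rangle\le\alpha(\max\{s,\sigma\})+\epsilon,\qquad 0\le s\le t,\quad x^*\in T(sv).$$
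Apply (10) with $x_i=r_iv$, where $0=r_0\le\dots\le r_k\le t$, and let $\epsilon,\sigma\to0$.

(i) $\Rightarrow$ (ii). Decreasing $\sigma$, we may assume that $\varphi(\sigma)\le\epsilon/2$. Let $\chi$ be the continuous gauge which equals $\varphi$ on $[0,\sigma]\cup[2t,\infty[$, is constant on $[\sigma,t]$, and is affine on $[t,2t]$. The continuous gauge
$$\widetilde\varphi=\varphi+(\chi-\varphi(\sigma))_+$$
agrees with $\varphi$ on $[0,t]$, so $\alpha$ is $(n,\widetilde\varphi)$-admissible. Let $R$ be given by Lemma 5.1 for $\widetilde\varphi$, and set
$$T=R+\partial\Phi,\qquad\Phi(x)=\int_0^{\|x\|}\chi.$$
By Lemma 2.1, $T\in\mathcal M_n(X)$. Clearly $0\in T(0)$, and $T$ is single valued and continuous in a Hilbert space.

Every $q^*\in\partial\Phi(x)$ satisfies $\|q^*\|=\chi(\|x\|)$ and $\langle x,q^*\rangle=\|x\|\chi(\|x\|)$. For $\sigma\le\|x\|\le2t$ and $x^*\in T(x)$, (18) therefore gives
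$$\|x^*\|\ge\widetilde\varphi(\|x\|)+\epsilon-\chi(\|x\|)\ge\varphi(\|x\|)+\epsilon/2. \tag{23}$$
For all other $x$, the monotonicity of $R$ and $0\in R(0)$ give
$$\langle x,x^*\rangle\ge\|x\|\chi(\|x\|)=\|x\|\varphi(\|x\|). \tag{24}$$
Thus $T^{-1}(0)=\{0\}$, and (3) holds. Finally, by (19),
$$\alpha(s)\le\langle v,x^*\rangle\le\alpha(s)+5\epsilon,\qquad\sigma\le s\le t,\quad x^*\in T(sv). \tag{25}$$
Since $\epsilon$ is arbitrary, (ii) follows. □

**Corollary 5.1.** Let $X,n,\varphi$ be as in Theorem 5.1, and let $\psi:\mathbb R_+\to\mathbb R_+$. The implication (3) $\Rightarrow$ (4) holds for every $T\in\mathcal M_n(X)$ having a zero if and only if
$$\psi\le L_{n-2}\varphi.$$

**Proof.** Sufficiency is Theorem 3.1. For necessity, fix $t>0$ and take the constant function $\alpha=L_{n-2}\varphi(t)/t$. Since $L_{n-2}\varphi$ is convex and vanishes at $0$,
$$U_k\alpha(r)=(r/t)L_{n-2}\varphi(t)\ge L_{n-2}\varphi(r),\qquad0\le r\le t.$$
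So $\alpha$ is admissible. Applying (4) at $x=tv$ to the operators of Theorem 5.1, we get $\psi(t)\le L_{n-2}\varphi(t)+\epsilon t$ for every $\epsilon>0$. Taking $x=\bar x$ gives $\psi(0)=0$. □

We turn to the analogue of (5). Suppose that $\bar x$ is a point of $S$ nearest to $x$, that $t=\|x-\bar x\|>0$, and that $[\bar x,x]$ lies in the domain of $T$. Put $z=(x-\bar x)/t$ and
$$V_T(\bar x,x)=\int_0^t\langle z,x^*(s)\rangle\,ds,\qquad x^*(s)\in T(\bar x+sz).$$
By monotonicity, the integrand is nondecreasing, and it is independent of the selection outside a countable set. If $T=\partial f$, then $V_T(\bar x,x)=f(x)-\inf f$.

**Corollary 5.2.** Let $X,n,\varphi$ be as in Theorem 5.1, and fix $t>0$. The infimum of $V_T(\bar x,x)$, over all $T\in\mathcal M_n(X)$ satisfying (3) and all pairs $\bar x,x$ as above, equals
$$\inf\Big\{\int_0^t\alpha\ \Big|\ \alpha\text{ is }(n,\varphi)\text{-admissible on }[0,t]\Big\}.$$
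This number is $\int_0^t\varphi$ for $n=\infty$. For $n=3$, it is
$$\int_0^t\max_{0\le\gamma\le1}(1-\gamma)\varphi(\gamma s)\,ds.$$

**Proof.** Theorem 5.1 shows that the first infimum does not exceed the second.

Conversely, put $\alpha_0(s)=\langle z,x^*(s)\rangle$, with $x^*(0)=0$. Since $d(\bar x+sz,S)=s$, inequality (10) shows that $\alpha_0$ satisfies (17). The functions
$$\alpha_j(s)=j\int_s^{s+1/j}\alpha_0(\min\{q,t\})\,dq$$
are continuous nondecreasing majorants of $\alpha_0$, hence admissible. Their integrals tend to $V_T(\bar x,x)$.

For $n=\infty$, (17) means that $\int_0^r\alpha\ge\int_0^r\varphi$ for all $r\le t$. For $n=3$, it means that
$$\alpha(s)\ge L_1\varphi(s)/s=\max_{0\le\gamma\le1}(1-\gamma)\varphi(\gamma s),\qquad0<s\le t,$$
and the right side is itself continuous and nondecreasing. □

## 6. Power Gauges and the Proximal Method

Let $\varphi(s)=\mu s^p$, with $\mu,p>0$. By homogeneity, $L_m\varphi(t)=\mu C_m(p)t^{p+1}$. Lemma 2.2(ii) gives
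$$C_0(p)=0,\qquad C_{m+1}(p)=\frac{p^p}{(p+1)^{p+1}(1-C_m(p))^p},\qquad C_\infty(p)=\frac1{p+1}.$$
In particular,
$$C_{n-2}(1)=\frac{n-2}{2(n-1)},$$
with the value $1/2$ for $n=\infty$. These numbers also occur in the Fitzpatrick functions of the identity (Ref. 8).

For power gauges, a single operator shows that the constant cannot be improved in any neighborhood of the solution.

**Theorem 6.1.** Let $X$ be a Banach space with $\dim X\ge2$, and let $2\le n\le\infty$ and $\mu,p>0$. There is $T\in\mathcal M_n(X)$, with domain $X$ and $0\in T(0)$, such that $\|x^*\|\ge\mu\|x\|^p$ for all $(x,x^*)\in T$ and
$$\liminf_{\substack{x\to0,\ x\ne0\\ x^*\in T(x)}}\frac{\langle x,x^*\rangle}{\|x\|^{p+1}}=\mu C_{n-2}(p).$$
If $X$ is a Hilbert space, $T$ can be taken single valued and continuous.

**Proof.** We may assume that $\mu=1$. Carry out the construction in the proof of Theorem 5.1 with $t=1$, $\alpha\equiv C_{n-2}(p)$, and $\epsilon=\epsilon_j=1/j$, always using the same map $A$. Denote the resulting objects by $\sigma_j,\chi_j,\widehat B_j,P_j,T_j$.

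Choose $r_j\in\,]0,\sigma_j[$ such that $\widehat B_jAx=0$ and $P_j(x)=0$ for $\|x\|\le r_j$. Let $M_j$ be the sum of $\|A\|\sup|\widehat B_j|$ and a Lipschitz constant of $P_j$. Take positive numbers $t_j$ decreasing so rapidly that
$$2t_{j+1}<r_jt_j,\qquad\sum_{i>j}M_it_i^p\le\epsilon_jt_j^p/2.$$

The intervals $[\sigma_jt_j,2t_j]$ are disjoint. Put $\chi(s)=t_j^p\chi_j(s/t_j)$ on the $j$th interval, and $\chi(s)=s^p$ elsewhere. This is a continuous gauge. Define
$$\widehat B=\sum_jt_j^p\widehat B_j(\cdot/t_j),\qquad P=\sum_jt_j^{p+1}P_j(\cdot/t_j),\qquad\Phi(x)=\int_0^{\|x\|}\chi.$$
The first series converges uniformly, and the terms of the second vanish at $0$ and have summable Lipschitz constants. By Lemma 2.1,
$$T=A^*\widehat BA+\partial(P+\Phi)$$
belongs to $\mathcal M_n(X)$. Also $0\in T(0)$, and $T$ is single valued and continuous in a Hilbert space.

If $\sigma_jt_j\le\|x\|\le2t_j$, the terms of index $i<j$ vanish near $x$. So each element of $T(x)$ lies within $\epsilon_jt_j^p/2$ of an element of $t_j^pT_j(x/t_j)$. By (23), its norm is at least $\|x\|^p$. Outside these annuli, the same bound follows as in (24).

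At $x=t_jv$, (25) gives
$$\langle x,x^*\rangle\le(C_{n-2}(p)+6\epsilon_j)\|x\|^{p+1}.$$
So the lower limit is at most $C_{n-2}(p)$. Theorem 3.1 gives the reverse inequality. □

**Corollary 6.1.** Let $X$ be a Hilbert space and $2\le n\le\infty$. Let $T$ be maximal monotone and $n$-cyclically monotone, with $S\ne\emptyset$, and suppose that (3) holds with $\varphi(s)=\mu s$, $\mu>0$. Put $C=C_{n-2}(1)$. Then the iterates (1) and the solutions of (2) satisfy
$$d(x_{k+1},S)\le\frac{d(x_k,S)}{\sqrt{1+2C\mu\lambda_k+\mu^2\lambda_k^2}},\qquad d(x(\tau),S)\le e^{-C\mu\tau}d(x(0),S).$$
If $\dim X\ge2$, no larger number can replace $C$ in either estimate for all such $T$ and all $\lambda_k>0$, respectively all $\tau>0$. This remains true if the starting point is restricted to a neighborhood of $S$ depending on $T$.

**Proof.** Write $x_k=x_{k+1}+\lambda_kx^*$, with $x^*\in T(x_{k+1})$, and let $\bar x$ be the projection of $x_k$ onto $S$. Then
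$$d(x_k,S)^2=\|x_{k+1}-\bar x\|^2+2\lambda_k\langle x_{k+1}-\bar x,x^*\rangle+\lambda_k^2\|x^*\|^2.$$
The first estimate follows from (3) and Theorem 3.1. The same theorem shows that the derivative of $d(x(\tau),S)^2$ is at most $-2C\mu\,d(x(\tau),S)^2$ almost everywhere, which gives the second.

Let $C'>C$, and take the single-valued operator $T$ of Theorem 6.1 with $p=1$. There are points $z$ arbitrarily near $0$ with $\langle z,Tz\rangle<C'\mu\|z\|^2$. With $C'$ in place of $C$, the first estimate fails for $x_0=z+\lambda_0Tz$ and small $\lambda_0$. The second fails for $x(0)=z$ and small $\tau$. □

For $n=2$, the proximal factor is that of Refs. 1–2. The optimality in Corollary 6.1 concerns estimates valid at every step or every time; we make no claim about the best asymptotic rate along a single trajectory.

**Remark 6.1.** Matrices do not detect the constant $C_{n-2}(1)$ when $4\le n<\infty$. Let $T$ be an $n$-cyclically monotone matrix with $\|Tx\|\ge\|x\|$ in the Euclidean norm. Its inverse is also $n$-cyclically monotone. By Asplund's theorem (Ref. 11), the complex numerical range of $T^{-1}$ lies in the sector $|\arg z|\le\pi/n$. Hence
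$$T^{-1}=H^{1/2}(I+Q)H^{1/2},$$
where $H$ is the symmetric part of $T^{-1}$, $\|H\|\le1$, and $Q$ is skew with $\|Q\|\le\tan(\pi/n)$. It follows that
$$\langle x,Tx\rangle=\|H^{1/2}Tx\|^2\ge\cos^2(\pi/n)\|x\|^2.$$
For $4\le n<\infty$, we have $\cos^2(\pi/n)\ge1/2>C_{n-2}(1)$.

**Remark 6.2.** The assumption $\dim X\ge2$ is needed for optimality. On the real line, monotonicity and (3) already give (4) with $\psi(t)=t\varphi(t)$. We do not know whether Theorem 3.1 remains true without (8) in nonreflexive spaces when $3\le n<\infty$.
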